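\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\title{Margins, Certificates and Smoothed Bayesian Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two Bayesian learners who share a prior but hold different data can bring their predictions within $\eps$ of each other by exchanging $O(1/\eps^2)$ bits. Aaronson proved this in 2005 and asked whether so many bits are ever needed. We study the question when the two data sets are correlated in an arbitrary way.

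We view agreement as the dual side of a margin problem. One learner sends a message that maximizes a smoothed margin over the possible data of the other, and the support vectors of that problem certify agreement. For every prior and every bounded target, this gives a protocol that reaches expected disagreement $\eps$ with $O\big((1+\Gamma)^{1/3}\eps^{-4/3}\big)$ bits in expectation. Here $\Gamma$ is the amount of mutual information between the data sets that a conversation of $1/\eps^2$ bits can use up. The bound is never worse than $O(1/\eps^2)$. It is better by a power of $\eps$ whenever the mutual information is at most $\eps^{-2+c}$ for some $c>0$, however large the data sets are. The question remains open for priors with $\Gamma=\eps^{-2+o(1)}$.
\end{abstract}

\section{Introduction}

We consider two learners, Alice and Bob, who observe signals $X\in\X$ and $Y\in\Y$ drawn from a common prior $\mu_0$ on a finite set $\X\times\Y$. Both want to predict a target $f(X,Y)\in[0,1]$. (A target with additional randomness can be replaced by its conditional mean.) After a conversation with transcript $\Pi$, their predictions are
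$$
A=\E[f\mid X,\Pi] \mbox{\ \ \ and\ \ \ } B=\E[f\mid Y,\Pi].
$$
The \emph{agreement problem} is to find a short conversation after which
\begin{equation}\label{goal}
\E\big[\,|A-B|\ \big|\ \Pi\,\big]\le\eps .
\end{equation}

\citet{A05} showed that $O(1/\eps^2)$ bits suffice, whatever the sizes of $\X$ and $\Y$. His lower bound was only $\Omega(\log(1/\eps))$, and he asked whether some prior forces every protocol to use $\Omega(1/\eps)$, or even $\Omega(1/\eps^2)$, bits. The upper bound has the same origin as the $1/\rho^2$ mistake bound of the Perceptron: each step adds $\eps^2$ to a bounded quadratic potential. For the Perceptron, smoothing the margin improves the exponent. We show that smoothing a margin also improves the exponent for agreement.

Our main result, Theorem~\ref{main}, implies that
\begin{equation}\label{rate}
O\left(\frac{(1+I(X;Y))^{1/3}}{\eps^{4/3}}\right)
\end{equation}
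bits suffice in expectation, where $I(X;Y)$ is the mutual information of the signals. So the quadratic bound is not tight for any prior with $I(X;Y)=o(1/\eps^2)$. Nothing is assumed about the target or about the form of the dependence. For example, the prior may be a product distribution conditioned on an arbitrary event of probability $\exp(-\eps^{-2+c})$.

This is not a complete answer to Aaronson's question. We do not improve the exponent $2$ for the worst prior. We do show what a prior with exponent $2$ would have to look like: a conversation of $1/\eps^2$ bits must be able to use up $\eps^{-2+o(1)}$ nats of correlation.

\subsection{Related Work}

The study of agreement begins with \citet{A76} and \citet{GP82}. Besides his upper bound, \citet{A05} gave a prior on which the usual exchange of expectations takes nearly $1/\eps^2$ messages, and an ``attenuated'' protocol that is faster on that prior. \citet{CGGR25} replace the Bayesian assumption by calibration conditions and keep the quadratic rate. \citet{FNW23} and \citet{BEHR26} study when agreement leads to accurate predictions or good decisions. We know of no published bound with an exponent below $2$ that holds for all targets under priors of bounded mutual information.

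Our approach comes from \citet{RP14}, who build on \citet{N05} and \citet{SP12}. They smooth a hard margin, and the derivative of the smoothed margin is a nonnegative weighting of the worst-classified points. Their primal-dual algorithm either finds a separator or returns such a weighting as an approximate certificate in the sense of Gordan's theorem. We use this mechanism, though not their accelerated iteration. In our setting the separator is Bob's message, the certificate is Alice's reply, and the regularizer pays for the length of Bob's message. The margin is a soft one, in the spirit of \citet{CV95}.

Two other ingredients have precedents. Repeatedly extracting a set on which some density cannot be improved is the method behind cylinder regularity lemmas \citep{DLR95,CF12}. Those lemmas produce partitions into rectangles, which need not be protocols. The quantity $I(X;Y)-I(X;Y\mid\Pi)$ is familiar from interactive key generation and correlation estimation \citep{LCV17,HLPS19}.

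\subsection{Paper Outline}

Sec.~2 describes two quantities that a conversation uses up, and derives the $1/\eps^2$ bound from the first of them. Sec.~3 introduces the smoothed margin and proves that each of its maximizers is of one of three useful kinds. Sec.~4 gives the protocol and its rate. Sec.~5 applies the result to several families of priors, and Sec.~6 lists open problems.

\section{Agreement Problems}

\subsection{States and Budgets}

The learners may use private coins, and we do not restrict their computation. The \emph{state} is the distribution of $(X,Y)$ given the transcript so far. Both learners know it. If the state is $\mu$ and Bob sends the message $j$ with probability $b_j(y)$ when his signal is $y$, then $j$ has probability $m_j=\E_\mu b_j(Y)$ and leads to the state $\mu(x,y)b_j(y)/m_j$. Alice's messages act in the same way.

For a state $\mu$ with marginals $\mu_X,\mu_Y$, write
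$$
v(\mu)=\E_\mu f,\qquad A_\mu(x)=\E_\mu[f\mid X=x],\qquad B_\mu(y)=\E_\mu[f\mid Y=y].
$$
Given her signal and the transcript, Alice's coins say nothing about $Y$. Her prediction is therefore $A_\mu(X)$, and similarly Bob's is $B_\mu(Y)$. The \emph{gap} of the state is
$$
D(\mu)=\E_\mu|A_\mu(X)-B_\mu(Y)| .
$$
Condition (\ref{goal}) says that the final state has gap at most $\eps$.

Let $I(\mu)$ be the mutual information of $X$ and $Y$ under $\mu$. Logarithms are natural unless a base is shown. Define the \emph{usable correlation}
\begin{equation}\label{gamma}
\Gamma_n=\sup_{\Pi}\ \big\{I(X;Y)-I(X;Y\mid\Pi)\big\},
\end{equation}
where the supremum is over protocols, started at $\mu_0$, that never send more than $n$ bits.

\begin{lemma}[Two Budgets]\label{budgets}
Let $\mu_0,\mu_1,\ldots$ be the states of a protocol after successive messages or groups of messages.
\begin{enumerate}
\item $\sum_t\E\big(v(\mu_{t+1})-v(\mu_t)\big)^2\le 1/4$.
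\item If a message of Bob leads from $\mu$ to $\nu^j$ with probability $m_j$, then
$$
I(\mu)-\sum_j m_jI(\nu^j)=\sum_j m_j\,\KL\big(\nu^j_X\,\|\,\mu_X\big)\ge0 .
$$
The symmetric statement holds for Alice.
\item $0\le\Gamma_n\le\min\{I(\mu_0),\ n\log2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sequence $v(\mu_t)$ is a martingale with values in $[0,1]$. Its increments are orthogonal and its variance is at most $1/4$, which gives the first claim.

Bob's message $J$ is independent of $X$ given $Y$. Hence $I(X;Y)=I(X;Y,J)=I(X;J)+I(X;Y\mid J)$, which is the second claim.

The loss $I(X;J)$ is at most the entropy of $J$. Summing over messages, the total loss is at most the entropy of the transcript, which is at most $n\log 2$. It is also at most $I(\mu_0)$.
\end{proof}

\subsection{The Quadratic Protocol}

The following variant of Aaronson's protocol uses only the first budget.

\begin{algorithm}[h]
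\caption{Sign Protocol}\label{sign}
\begin{algorithmic}
\WHILE{the current state $\mu$ has $D(\mu)>\eps$}
\IF{$\E_\mu|A_\mu(X)-v(\mu)|>\eps/2$}
\STATE Alice says whether $A_\mu(X)>v(\mu)$
\ELSE
\STATE Bob says whether $B_\mu(Y)>v(\mu)$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{quadratic}
From any state, Algorithm~\ref{sign} halts after at most $1/\eps^2$ bits in expectation.
\end{lemma}
\begin{proof}
By the triangle inequality, the speaker's prediction is at expected distance more than $\eps/2$ from $v=v(\mu)$. The new mean $v'$ is the average of this prediction over one side of $v$, so $\E|v'-v|>\eps/2$ and $\E(v'-v)^2>\eps^2/4$. Now apply Lemma~\ref{budgets}(1).
\end{proof}

\paragraph{Remark.} The difficulty of the problem is that the learners undo each other's work. Alice can make her prediction almost constant by announcing it. But her announcement changes Bob's prediction, and his answer changes hers. To halt early, we need an announcement by Alice that leaves Bob with nothing to add.

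\section{Margins and Certificates}

\subsection{A Separation Problem}

Fix a state $\mu$ and a level $s$. Associate with each signal $x$ of Alice the vector
$$
u_x=\big(\mu(x,y)(f(x,y)-s)\big)_{y\in\Y}.
$$
If Bob sends a message with probabilities $b(y)$, then Alice's prediction at $x$ exceeds $s$ exactly when $\langle u_x,b\rangle>0$. Thus Bob's message is a linear classifier on Alice's signals, and we can think of $s$ as its margin.

If instead Alice sends a message with probabilities $a(x)$, then Bob's prediction becomes identically $s$ exactly when
\begin{equation}\label{certificate}
\sum_x a(x)\,u_x=0 .
\end{equation}
This is the dual alternative in Gordan's theorem. If $a$ is also supported on signals at which Alice predicts $s$, the learners agree.

Both properties are typical of the support vectors of a maximum margin classifier. They lie at the margin, and a nonnegative combination of them vanishes on the coordinates where the classifier is unconstrained. However, the classifier and the certificate must also be \emph{likely} messages. We arrange this by smoothing.

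\subsection{The Smoothed Margin}

Fix a width $w>0$ and a radius $S\ge w$, and put $\theta=16S$. Throughout this section, $\mu$ is the current state, $v=v(\mu)$ and $\pi=\mu_X$. Signals of probability zero are deleted.

A \emph{cell} is a nonzero function $b:\Y\to[0,1]$. Its mass, the state it leads to, and the resulting likelihood ratio on Alice's side are
$$
m(b)=\E_\mu b(Y),\qquad \nu^b(x,y)=\frac{\mu(x,y)b(y)}{m(b)},\qquad L_b(x)=\frac{\nu^b_X(x)}{\pi(x)} .
$$
We abbreviate $A_{\nu^b}$ to $A_b$. We use two continuously differentiable ramps,
$$
F(t)=\int_{-\infty}^t(1-|u|)_+\,du
\mbox{\ \ \ \ and\ \ \ \ }
\omega(L)=1-\big((1-2L)_+\big)^2\ \ \ (L\ge0).
$$
The first rises from $0$ to $1$ on $[-1,1]$ and has $0\le F'\le1$. The second satisfies
\begin{equation}\label{omega}
0\le\omega(L)\le\min\{1,4L\},\qquad 0\le\omega'(L)\le4,\qquad \omega(L)=1\mbox{ and }\omega'(L)=0\mbox{ for }L\ge\tfrac12 .
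\end{equation}
The smoothed fraction of Alice's signals with margin at least $s$ is
$$
M(b,s)=\sum_x\pi(x)\,\omega\big(L_b(x)\big)\,F\left(\frac{A_b(x)-s}{w}\right)\in[0,1].
$$
A term with $L_b(x)=0$ is defined to be zero. Since $\omega(0)=0$, the function $M$ is continuous in $(b,s)$. Our objective is
\begin{equation}\label{objective}
\Phi(b,s)=s+\theta\,M(b,s)+w\log m(b),\qquad s\in[v-2S,\,v+2S].
\end{equation}

\paragraph{Remark.} The factor $\omega$ is what handles correlation. Suppose we weighted Alice's signals by their posterior probabilities. Then Bob could raise $M$ merely by making the signals above the margin more likely, and a maximizer would not yield (\ref{certificate}). With the fixed weights $\pi$, on the other hand, the certificate could sit on signals that Bob's message has ruled out. The factor $\omega$ keeps the fixed weights except on signals whose probability has been halved. We will charge those signals to the second budget.

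\subsection{Four Lemmas on Maximizers}

Let $r$ be a cell. It represents the part of Bob's probability that has not yet been assigned to a message. Since $\Phi$ is continuous and tends to $-\infty$ as $m(b)\to0$, it attains a maximum over cells $b\le r$ and $s\in[v-2S,v+2S]$. Fix a maximizer $(b,s)$, and write $\nu=\nu^b$, $L=L_b$ and $A=A_b$.

The first lemma says that $b$ is not too unlikely.

\begin{lemma}[Mass]\label{mass}
$m(b)\ge e^{-\theta/w}\,m(r)$.
\end{lemma}
\begin{proof}
From $\Phi(b,s)\ge\Phi(r,s)$ and $0\le M\le1$ we get $\theta+w\log m(b)\ge w\log m(r)$.
\end{proof}

Let $Z=\{x:L(x)<1/2\}$. We call the maximizer
\begin{itemize}
\item \emph{informative} if $\pi(Z)>w/\theta$;
\item \emph{displaced} if $\pi(Z)\le w/\theta$ and $s=v+2S$;
\item \emph{certifying} if $\pi(Z)\le w/\theta$ and $s<v+2S$.
\end{itemize}
The next two lemmas show that the first two kinds draw on the two budgets.

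\begin{lemma}[Informative Cells]\label{informative}
If $(b,s)$ is informative, then $\KL(\nu_X\|\pi)\ge w/(7\theta)$.
\end{lemma}
\begin{proof}
We have $\KL(\nu_X\|\pi)=\sum_x\pi(x)\psi(L(x))$ with $\psi(L)=L\log L-L+1$. The function $\psi$ is nonnegative and decreases on $[0,1]$, and $\psi(1/2)=(1-\log2)/2>1/7$. So the sum is at least $\pi(Z)/7$.
\end{proof}

\begin{lemma}[Displaced Cells]\label{displaced}
If $(b,s)$ is displaced, then $\nu_X\{x:|A(x)-v|\ge S\}\ge1/3$.
\end{lemma}
\begin{proof}
The inequality $\Phi(b,v+2S)\ge\Phi(b,v-2S)$ reads
$$
M(b,v-2S)-M(b,v+2S)\le\frac{4S}{\theta}=\frac14 .
$$
Since $F$ is nondecreasing, every $x$ contributes a nonnegative amount to the left side. If $x\notin Z$ and $|A(x)-v|<S$, it contributes exactly $\pi(x)$, because $S\ge w$. These signals therefore have $\pi$-mass at most $1/4$.

Also $\pi(Z)\le w/\theta\le1/16$. So the signals outside $Z$ with $|A(x)-v|\ge S$ have $\pi$-mass at least $11/16$. Outside $Z$ we have $\nu_X\ge\pi/2$, and $11/32>1/3$.
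\end{proof}

The last lemma is the central one. Define the weighting of the support vectors by
\begin{equation}\label{support}
a(x)=\frac{\omega(L(x))}{4L(x)}\,F'\left(\frac{A(x)-s}{w}\right),
\end{equation}
with $a(x)=0$ if $L(x)=0$. By (\ref{omega}), $a$ takes values in $[0,1]$, so Alice can use it as the probability of a message.

\begin{lemma}[Certifying Cells]\label{certifying}
If $(b,s)$ is certifying, then $p:=\E_\nu a(X)\ge w/(4\theta)$, and the state $\nu'(x,y)=\nu(x,y)a(x)/p$ has gap $D(\nu')\le8w$.
\end{lemma}
\begin{proof}
Write $F_x$ and $F'_x$ for the values of $F$ and $F'$ at $(A(x)-s)/w$. All sums over $x$ are restricted to $L(x)>0$. By (\ref{support}),
\begin{equation}\label{weights}
\pi(x)\,\omega(L(x))\,F'_x=4a(x)\,\nu_X(x).
\end{equation}

\textbf{(1) Optimality in $s$.} Since $s<v+2S$, we may increase $s$. Hence
$$
0\ge\frac{\partial\Phi}{\partial s}=1-\frac{\theta}{w}\sum_x\pi(x)\,\omega(L(x))\,F'_x=1-\frac{4\theta}{w}\,p ,
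$$
which is the first claim.

\textbf{(2) Optimality in $b$.} Fix $y$ with $b(y)>0$. For $0\le t<1$, let $b_t$ be $b$ with its $y$th entry multiplied by $1-t$. This is a cell, and $b_t\le r$. Signals with $L(x)=0$ keep likelihood ratio zero. For the mass and for the other signals,
$$
m(b_t)=m(b)\big(1-t\nu_Y(y)\big),\qquad
L_{b_t}(x)=L(x)\,\frac{1-t\nu(y|x)}{1-t\nu_Y(y)},\qquad
A_{b_t}(x)=\frac{A(x)-t\nu(y|x)f(x,y)}{1-t\nu(y|x)} .
$$
The derivative of $\Phi(b_t,s)$ at $t=0$ is at most zero, so
\begin{eqnarray*}
0&\ge&\theta\sum_x\pi(x)\,\omega'(L(x))\,L(x)\,F_x\,\big(\nu_Y(y)-\nu(y|x)\big)\\
&&-\ \frac{\theta}{w}\sum_x\pi(x)\,\omega(L(x))\,F'_x\,\nu(y|x)\big(f(x,y)-A(x)\big)\ -\ w\,\nu_Y(y).
\end{eqnarray*}
In the first sum, $\pi(x)L(x)\nu(y|x)=\nu(x,y)$. Moreover $\omega'(L(x))F_x$ lies in $[0,4]$ and vanishes outside $Z$. So the first line is at least $-4\theta\sum_{x\in Z}\nu(x,y)$. By (\ref{weights}), the second sum equals $4N(y)$, where
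$$
N(y):=\sum_x a(x)\,\nu(x,y)\big(f(x,y)-A(x)\big).
$$
Rearranging gives
\begin{equation}\label{onesided}
N(y)\ \ge\ -\frac{w^2}{4\theta}\,\nu_Y(y)\ -\ w\sum_{x\in Z}\nu(x,y).
\end{equation}
If $b(y)=0$, both sides are zero. So (\ref{onesided}) holds for every $y$.

\textbf{(3) From a one-sided bound to a certificate.} By the definition of $A$, we have $\sum_yN(y)=0$. Therefore $\sum_y|N(y)|$ is twice the sum of the negative parts of $N$. Since $\nu_X(Z)\le\pi(Z)/2\le w/(2\theta)$, Eq.~(\ref{onesided}) and step (1) give
$$
\sum_y|N(y)|\ \le\ \frac{w^2}{2\theta}+2w\,\nu_X(Z)\ \le\ \frac{3w^2}{2\theta}\ \le\ 6wp .
$$

\textbf{(4) The gap.} Alice's own message does not change her prediction, and $a(x)>0$ only if $|A(x)-s|<w$. Hence $\E_{\nu'}|A_{\nu'}(X)-s|\le w$. For Bob,
$$
\nu'_Y(y)\big(B_{\nu'}(y)-s\big)=\frac{N(y)}{p}+\sum_x\nu'(x,y)\big(A(x)-s\big).
$$
Summing absolute values over $y$ gives $\E_{\nu'}|B_{\nu'}(Y)-s|\le6w+w$. The triangle inequality finishes the proof.
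\end{proof}

\section{The Smoothed Agreement Protocol}

Bob cannot decide to send one particular maximizer, because his signal may lie outside it. The learners therefore cover at least half of his probability with maximizers, extracting them one after another. Ties are broken by a fixed rule. The list of cells then depends only on the state, and both learners can compute it without communicating.

\begin{algorithm}[h]
\caption{Smoothed Agreement Protocol ($SAP(\eps,S)$)}\label{sap}
\begin{algorithmic}
\STATE Set $w:=\eps/8$ and $\theta:=16S$, where $S\ge w$
\WHILE{the current state $\mu$ has $D(\mu)>\eps$}
\STATE Set $v:=v(\mu)$, $r:=1$, $\ell:=0$
\WHILE{$m(r)>1/2$}
\STATE $\ell:=\ell+1$
\STATE Let $(b_\ell,s_\ell)$ maximize (\ref{objective}) subject to $b\le r$
\STATE $r:=r-b_\ell$
\ENDWHILE
\STATE Bob sends $j\in\{1,\ldots,\ell\}$ with probability $b_j(Y)$, and $j=0$ with probability $r(Y)$
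\IF{$j\ge1$ and $(b_j,s_j)$ is displaced}
\STATE Alice says whether $A_{b_j}(X)\ge v+S$, or $A_{b_j}(X)\le v-S$, or neither
\ELSIF{$j\ge1$ and $(b_j,s_j)$ is certifying}
\STATE Alice sends $1$ with the probability $a(X)$ of Eq.~(\ref{support}), and $0$ otherwise
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A \emph{round} is one pass through the outer loop. It consists of at most two messages.

\begin{lemma}[Length of a Round]\label{length}
A round uses at most $28S/w$ bits.
\end{lemma}
\begin{proof}
By Lemma~\ref{mass}, every cell has mass at least $e^{-\theta/w}/2$. The masses sum to at most $1$, so the inner loop ends with $\ell\le2e^{\theta/w}$, and Bob has at most $3e^{\theta/w}$ possible messages. Alice sends at most two bits. The total is at most
$$
(16S/w)\log_2e+\log_23+1+2\ \le\ 23.1\,S/w+4.6\ \le\ 28S/w ,
$$
where the last step uses $S\ge w$.
\end{proof}

\begin{lemma}[Number of Rounds]\label{rounds}
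Let $T$ be the number of rounds of Algorithm~\ref{sap}, and let $\Pi_N$ be the transcript of its first $N$ rounds. Then
$$
\E\min\{T,N\}\ \le\ \frac{224S}{w}\big(I(X;Y)-I(X;Y\mid\Pi_N)\big)+\frac{3}{2S^2}+\frac{128S}{w}.
$$
\end{lemma}
\begin{proof}
Consider a round that starts at $\mu$ and ends at the random state $\mu'$. Let $P_{\rm inf}$, $P_{\rm dis}$ and $P_{\rm cert}$ be the probabilities that Bob names a cell of each kind. Their sum is at least $1/2$. We bound them in turn.

By Lemma~\ref{budgets}(2) and Lemma~\ref{informative},
$$
I(\mu)-\E I(\mu')\ \ge\ \frac{w}{7\theta}\,P_{\rm inf}.
$$
Here we used that the other messages of Bob, and all replies of Alice, make nonnegative contributions to the left side.

Suppose Bob names a displaced cell. By Lemma~\ref{displaced}, Alice gives one of her first two answers with probability at least $1/3$. The new mean is then an average of predictions that are all at least $v+S$, or all at most $v-S$. Hence
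$$
\E\big(v(\mu')-v(\mu)\big)^2\ \ge\ \frac{S^2}{3}\,P_{\rm dis}.
$$

By Lemma~\ref{certifying} and $8w=\eps$, this round is the last one with probability at least $\frac{w}{4\theta}P_{\rm cert}$.

Substituting $\theta=16S$, we obtain
$$
\frac12\ \le\ \frac{112S}{w}\big(I(\mu)-\E I(\mu')\big)+\frac{3}{S^2}\,\E\big(v(\mu')-v(\mu)\big)^2+\frac{64S}{w}\Pr\big[D(\mu')\le\eps\big].
$$
Sum this over those of the first $N$ rounds that are executed, and take expectations. The information terms telescope to $I(X;Y)-I(X;Y\mid\Pi_N)$. The squared increments sum to at most $1/4$ by Lemma~\ref{budgets}(1). The last probabilities sum to at most $1$, because at most one round is the last.
\end{proof}

It remains to choose the radius. A larger $S$ spends the first budget faster, while a smaller $S$ makes rounds shorter and certificates more likely.

\begin{theorem}\label{main}
There is a universal constant $C$ such that the following holds for every prior $\mu_0$, every target $f:\X\times\Y\to[0,1]$ and every $\eps\in(0,1]$.
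\begin{enumerate}
\item Let $\Gamma=\Gamma_{\lfloor1/\eps^2\rfloor}$. There is a protocol that halts almost surely, always in a state of gap at most $\eps$, and whose expected number of bits is at most
$$
C\,\frac{(1+\Gamma)^{1/3}}{\eps^{4/3}} .
$$
In particular, the bound (\ref{rate}) holds.
\item If $I:=I(X;Y)\le1/\eps^2$, then Algorithm~\ref{sap} with a suitable $S$ achieves the bound (\ref{rate}), and its expected number of messages is at most
$$
C\left(\frac{1+I}{\eps}\right)^{2/3}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
For $0\le g\le1/\eps^2$, define
$$
S=\left(\frac{w}{1+g}\right)^{1/3},\qquad k=\frac{28S}{w},\qquad R=226\left(\frac{1+g}{w}\right)^{2/3}.
$$
Since $1+g\le64/\eps^2=1/w^2$, we have $S\ge w$, as the algorithm requires. A round costs at most $k$ bits by Lemma~\ref{length}. Note that $(1+g)S/w=1/S^2=((1+g)/w)^{2/3}$. So Lemma~\ref{rounds} gives
\begin{equation}\label{implication}
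I(X;Y)-I(X;Y\mid\Pi_N)\le g\ \ \ \Longrightarrow\ \ \ \E\min\{T,N\}\le R .
\end{equation}
Also $Rk=6328\,(1+g)^{1/3}w^{-4/3}$, and $w=\eps/8$.

For the second claim, take $g=I$. The hypothesis of (\ref{implication}) then holds for every $N$, so $\E T\le R$. The protocol sends at most $2R$ messages and $Rk$ bits in expectation.

For the first claim, let $n=\lfloor1/\eps^2\rfloor\ge1/(2\eps^2)$ and take $g=\Gamma$. This is at most $1/\eps^2$ by Lemma~\ref{budgets}(3). Run Algorithm~\ref{sap} for at most $N=\lfloor n/k\rfloor$ rounds, and finish with Algorithm~\ref{sign} if it has not halted.

If $N=0$, then $k>n$, and by Lemma~\ref{quadratic} the expected cost is at most $1/\eps^2\le2k\le2Rk$.

If $N\ge1$, the first phase never sends more than $n$ bits, so the hypothesis of (\ref{implication}) holds by the definition of $\Gamma_n$. The first phase therefore costs at most $Rk$ bits in expectation. The second phase is reached with probability at most $R/N$, and $N\ge n/(2k)\ge1/(4k\eps^2)$. By Lemma~\ref{quadratic}, it adds at most $R/(N\eps^2)\le4Rk$ bits in expectation. The total is at most $5Rk$.

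Finally, $\Gamma\le I(X;Y)$ by Lemma~\ref{budgets}(3), which gives (\ref{rate}).
\end{proof}

\paragraph{Remark.} Since $\Gamma\le1/\eps^2$ always, Theorem~\ref{main} contains the quadratic bound as its worst case.

\section{Correlated Priors}

Aaronson states his question for worst-case length and for a probability of disagreement. Our bound transfers to that setting.

\begin{corollary}\label{worstcase}
For all $\eps,\delta\in(0,1]$, there is a protocol with $\Pr[|A-B|>\eps]\le\delta$ that never sends more than $O\big((1+I(X;Y))^{1/3}\eps^{-4/3}\delta^{-7/3}\big)$ bits.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} with accuracy $\eps\delta/2$, and cut the conversation off at $2/\delta$ times the bound on its expected length. By Markov's inequality, it is cut off with probability at most $\delta/2$. By Markov's inequality again, it finishes with $|A-B|>\eps$ with probability at most $\delta/2$.
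\end{proof}

The next corollary covers dependence with no structure at all.

\begin{corollary}\label{conditioned}
Suppose $\mu_0(x,y)\le e^{K}\alpha(x)\beta(y)$ for some distributions $\alpha$ and $\beta$. This holds, for example, if $\mu_0$ is a product distribution conditioned on an event of probability at least $e^{-K}$. Then gap $\eps$ is reached with $O\big((1+K)^{1/3}\eps^{-4/3}\big)$ bits in expectation.
\end{corollary}
\begin{proof}
We have $I(X;Y)\le\KL(\mu_0\,\|\,\alpha\otimes\beta)\le K$.
\end{proof}

\textbf{Example.} Let $\mu_0$ be uniform on the edges of a random bipartite graph with $q$ vertices on each side and edge probability $1/2$. With high probability Corollary~\ref{conditioned} applies with $K=1$, so $O(\eps^{-4/3})$ bits suffice for every target, however large $q$ is. The learners cannot obtain this by first moving to a large rectangle on which their signals are independent. By Hoeffding's inequality and a union bound, with high probability every rectangle whose sides are at least $\sqrt q$ has edge density $1/2+o(1)$.

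\medskip
\textbf{Example.} The usable correlation can be far below the mutual information. Let $X$ and $Y$ consist of any number of independent pairs of uniform bits, each pair having correlation $\rho$. The mutual information grows without bound with the number of pairs. However, every $n$-bit protocol satisfies $I(X;Y)-I(X;Y\mid\Pi)\le\rho^2n\log2$ \citep{LCV17,HLPS19}. So $O(\eps^{-4/3}+\rho^{2/3}\eps^{-2})$ bits suffice, for any number of pairs.

\medskip
Read in the other direction, Theorem~\ref{main} constrains every lower bound.

\begin{corollary}\label{hard}
If, for some prior and target, every protocol that reaches gap $\eps$ uses at least $K$ bits in expectation, then
$$
1+\Gamma_{\lfloor1/\eps^2\rfloor}\ \ge\ (K/C)^3\,\eps^4 .
$$
\end{corollary}

In particular, a prior that requires $\Omega(1/\eps^2)$ bits must allow some conversation of $1/\eps^2$ bits to use up $\Omega(1/\eps^2)$ nats of mutual information. Up to a constant factor, that is the most any conversation of this length can use.

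\section{Discussion}

The Smoothed Agreement Protocol replaces many one-bit messages, each gaining $\eps^2$, by fewer and longer ones. A message of about $S/\eps$ bits lets Bob maximize a margin to accuracy $\eps$ over a range of size $S$. If the maximizer lies on the edge of the range, the common estimate moves by $S$ with constant probability. If it does not, and the message tells Alice little about her own signal, the support vectors end the conversation with probability of order $\eps/S$.

The main open problem is to remove $\Gamma$ from Theorem~\ref{main}, or to show that this is impossible. The obstacle in our proof is the last term of (\ref{onesided}). When Bob's message makes some of Alice's signals much less likely, a certificate for the margin need no longer be a message that she is likely to send.

We do not claim that the exponent $4/3$ is optimal when $\Gamma$ is bounded. A certifying cell serves only one level $s$, and a certificate that served many levels at once would lower the exponent.

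Finally, our results concern communication only. The objective (\ref{objective}) is not concave, and the list of cells can be exponentially long in $S/\eps$. It would be interesting to obtain the same rate for computationally bounded learners, such as the calibrated ones of \citet{CGGR25}.

\end{document}
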